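\documentclass{article}
\usepackage{fullpage,hyperref}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathds{1}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\veps{\varepsilon}

\title{Exact Minimum $s$--$t$ Cuts Without a Second Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that $\wt\Theta(n^{3/2})$ bits of memory are necessary and
sufficient to find an exact minimum $s$--$t$ cut of a simple $n$-vertex
graph from one pass over its edges in random order.
To our knowledge, every earlier algorithm with subquadratic memory reads the
edges at least twice.
Our algorithm is adapted from importance weighted active learning: it keeps
an edge with a probability determined by the cost of forcing a cut through
that edge, and it returns a minimum cut of the resulting weighted sample.
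The same pass yields exact minimum cuts for all pairs of vertices.
\end{abstract}

\section{Introduction}

A graph streaming algorithm sees the edges of a graph one at a time and must
solve a problem on the graph while remembering little of it.
We study the problem of finding an \emph{exact} minimum cut between two given
vertices $s$ and $t$ of a simple undirected graph.
If an adversary orders the edges, then a single pass requires $\Omega(n^2)$
bits, by the same argument as for the global minimum cut~\cite{Zel11}.
If the order is random, then the global minimum cut can be found with only
$\wt O(n)$ bits~\cite{DGL+25}.
(The tilde hides factors polynomial in $\log n$.)
For $s$--$t$ cuts, the random-order question has, as far as we know, been open
over the whole range from $n$ to $n^2$.

The known ways to save memory on this problem rely on
contraction~\cite{RSW18,KK25}.
One pass computes a summary of the graph.
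The summary identifies groups of vertices that no minimum cut splits, and
another pass collects the edges between the groups.

With only one pass, an edge must be kept or dropped before the summary is
complete.
A random prefix of the stream is also a poor guide to the optimum.
For instance, if the terminals are attached to the rest of the graph by long
paths, then they can remain disconnected for most of the stream.

Agnostic active learning poses a similar problem: a learner must decide on
the spot whether to pay for an example, without knowing the best hypothesis.
Beygelzimer, Hsu, Langford and Zhang~\cite{BHLZ10} decide by asking how costly
it is, on the importance weighted sample collected so far, to force a
hypothesis to change its prediction on the example.
A low cost means that the example is taken with certainty, and a high cost
means that it is taken with small probability and given a large weight.
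Their analysis shows that large weights never fall on the examples that
distinguish the empirical minimizer from the true one.

We apply this idea with cuts as hypotheses, edges as examples, and memory in
place of labels.
One change is essential.
Forcing apart just the two endpoints of an edge is too cheap, because it can
be done by cutting off a single vertex.
In a minimum cut, however, every non-terminal has at least half of its
neighbors on its own side, and in a random stream the first few neighbors of
a vertex are a fair sample of them all.
We therefore force \emph{neighborhoods} apart.

For any parameter $w$, the resulting algorithm uses $\wt O(n\sqrt w)$ bits and
polynomial time, and it is exact whenever the minimum cut has at most $w$
edges.
We also prove that $\Omega(n\sqrt w)$ bits are necessary.
A minimum $s$--$t$ cut of a simple graph has fewer than $n$ edges, so the
choice $w=n$ settles the question at $\wt\Theta(n^{3/2})$.

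\subsection{Related Work}

Sparse certificates~\cite{NI92} preserve cuts of size at most $w$ in one pass
with $O(nw)$ edges, which is no saving when $w=n$.
With two passes in arbitrary order, the method of Rubinstein, Schramm and
Weinberg~\cite{RSW18} uses $\wt O(n^{5/3})$ bits.
Kenneth-Mordoch and Krauthgamer~\cite{KK25} improve this to $\wt O(n^{3/2})$
bits and handle all pairs.
We match their bound with one pass in random order.
The random-order algorithm of Ding et al.~\cite{DGL+25} uses the fact that few
edges cross non-singleton near-minimum global cuts.
Our lower bound shows that their result has no analogue for $s$--$t$ cuts.

The structural reason for the bound $n\sqrt w$ is due to Abboud, Krauthgamer
and Trabelsi~\cite{AKT22}.
They call a cut \emph{friendly} if every vertex has a constant fraction of its
neighbors on its own side, and they use expander decompositions to show that
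$\wt O(n\sqrt w)$ edges cover all friendly cuts of size at most $w$.
Our space analysis uses their style of argument at each time scale of the
stream, although our algorithm never computes a decomposition.
Recovering all pairs from friendly cuts and degree information is the approach
of~\cite{KK25}.

Sampling edges by their effective resistance is due to~\cite{SS11}, and
estimating the resistances from the sample itself is analyzed
in~\cite{CMP16}.
Our deviation bound is a version of the latter result.
It gives only approximate cut values; exactness comes from combining it with
the argument of~\cite{BHLZ10} described above.

Our lower bound splits the input at random between two players, as
in~\cite{CCM08}.
Its basic gadget is the classical simulation of a directed arc by three
undirected edges~\cite{PR75}.
For directed graphs, even reachability needs quadratic memory in one
random-order pass~\cite{CGMV20}.

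\section{Preliminaries}

\subsection{Streaming Model}

Let $(V,E)$ be a simple undirected graph with $n$ vertices and $m$ edges.
A vertex $x$ has neighborhood $\Gamma(x)$ and degree $d(x)$.
For $S\subseteq V$, let $c(S)$ be the number of edges that \emph{cross} $S$,
that is, have exactly one endpoint in $S$.
An $s$--$t$ cut is a set $S$ with $s\in S$ and $t\notin S$, and
$\lambda(s,t)$ is the least value of $c(S)$ over these sets.

The algorithm is given $V$, the terminals $s$ and $t$, and an integer
$1\le w\le n$.
It then receives the edges $e_1,\dots,e_m$ in uniformly random order.
It need not know $m$.
The graph itself is arbitrary.
\emph{With high probability} means with probability $1-O(n^{-2})$ over the
order and the algorithm's coins.

\subsection{Importance Weighted Edge Sampling}

On receiving $e_i$, the algorithm chooses $P_i\in(0,1]$ as a function of
$e_1,\dots,e_i$ and its earlier coins.
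It draws $Q_i\in\{0,1\}$ with mean $P_i$, and if $Q_i=1$ it stores $e_i$ with
weight $1/P_i$.
Let $H_i$ be the weighted graph stored after $i$ steps.
We call $e_i$ \emph{certain} if $P_i=1$, and \emph{uncertain} otherwise.

For $e_i=uv$, let $b_i:=\I_u-\I_v\in\R^V$.
The Laplacians of the prefix and of the sample are
\[
L_i:=\sum_{j\le i}b_jb_j^\top
\qquad\text{and}\qquad
\wh L_i:=\sum_{j\le i}\frac{Q_j}{P_j}\,b_jb_j^\top .
\]
The weight of a cut in $H_i$ is $\wh c_i(S):=\I_S^\top\wh L_i\I_S$.
We omit the subscript when $i=m$.
If every edge of $E$ crossing $S$ is certain, then $\wh c(S)=c(S)$.

\section{A Deviation Bound for Importance Weighted Graphs}

The sampling probabilities will be computed from the sample, so the sample
must stay accurate throughout the stream.
For $e_i=uv$, let
\begin{equation}\label{eq:kappa}
\kappa_i:=\min\{f^\top\wh L_{i-1}f \;:\; f\in\R^V,\ f(u)-f(v)=1\}.
\end{equation}
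This is the effective conductance between $u$ and $v$ in $H_{i-1}$, the cost
of the best fractional cut that is forced through $e_i$.
We read $k/0$ as $\infty$.

\begin{theorem}\label{thm:deviation}
Fix any order of the edges, any $k>0$, and any $0<\veps\le1/2$.
Suppose that $P_i\ge\min\{1,k/\kappa_i\}$ for all $i$.
Then, with probability at least $1-2mn\,e^{-\veps^2k/5}$,
\begin{equation}\label{eq:deviation}
(1-\veps)L_i\ \preceq\ \wh L_i\ \preceq\ (1+\veps)L_i
\qquad\text{for all }i\le m.
\end{equation}
\end{theorem}

Proofs are given in the appendices.
Besides preserving cut values, Eq.~\eqref{eq:deviation} implies
\begin{equation}\label{eq:bilinear}
|f^\top(\wh L-L)g|\ \le\ \veps\sqrt{f^\top Lf\cdot g^\top Lg}
\qquad\text{for all }f,g\in\R^V.
\end{equation}
This will let us control the crossing edges at a single vertex, even for a cut
that depends on the sample.

\section{Algorithm}\label{sec:alg}

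Let $C_0$ be a sufficiently large absolute constant, and set
\[
k:=8\lceil C_0\sqrt w\,\ln n\rceil,
\qquad
\veps:=\tfrac1{10}\,w^{-1/4},
\qquad
\delta:=\tfrac1{300}.
\]
Then $k^2\ge192w$, and Eq.~\eqref{eq:deviation} holds with high probability
for any rule covered by Theorem~\ref{thm:deviation}.

Each vertex $x$ has a list $N(x)$ of the first $k$ neighbors that the stream
reveals.
The list is \emph{full} once it has $k$ entries, and it does not change
afterwards.

\begin{lemma}\label{lem:lists}
Fix at most $n^3$ pairs $(x,W)$ with $d(x)\ge k$ and $W\subseteq V$, chosen
independently of the order.
With high probability, the full lists satisfy
\[
\left|\frac{|N(x)\cap W|}{k}-\frac{|\Gamma(x)\cap W|}{d(x)}\right|\le\delta
\]
for all of these pairs.
\end{lemma}

If the lists of $x$ and $y$ are both full when $e_i$ arrives, define
\begin{equation}\label{eq:gap}
g_i(x,y):=\min_{S\subseteq V}\left\{\wh c_{i-1}(S)
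+\frac{16w}{k}\Bigl(|N(x)\setminus S|+|N(y)\cap S|\Bigr)\right\}.
\end{equation}
Otherwise let $g_i(x,y):=0$.
This is the cost of pulling the two lists apart, with a penalty for each entry
left on the wrong side.
It takes one minimum cut computation, after attaching a new source to $N(x)$
and a new sink to $N(y)$.

\begin{figure}[t]
\framebox[\textwidth]{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1}\\
Start with the empty graph $H_0$ and with all lists empty.\\
For each arriving edge $e_i=uv$:
\begin{enumerate}
\item If $u$ or $v$ is a terminal or has a list that is not full, let
$G_i:=0$.
Otherwise, let $G_i$ be the $(k^2/64)$-th smallest of the $k^2$ numbers
$g_i(x,y)$ with $x\in N(u)$ and $y\in N(v)$.

\item If $G_i\le12w$, let $P_i:=1$.
Otherwise, let $P_i$ be a power of two with
\[
\min\{1,k/\kappa_i\}\ \le\ P_i\ \le\ \min\{1,4k/\kappa_i\}.
\]

\item With probability $P_i$, form $H_i$ by adding $e_i$ to $H_{i-1}$ with
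weight $1/P_i$.
Otherwise let $H_i:=H_{i-1}$.

\item Append $v$ to $N(u)$ unless that list is full.
Append $u$ to $N(v)$ unless that list is full.
\end{enumerate}
Output a minimum $s$--$t$ cut of $H_m$ and its weight $\wh\lambda$.
\end{minipage}}
\caption{One-pass importance weighted sampling for minimum $s$--$t$ cuts.
The costs $\kappa_i$ and $g_i$ are defined in Eq.~\eqref{eq:kappa} and
Eq.~\eqref{eq:gap}.}
\label{fig:alg}
\end{figure}

The algorithm appears in Figure~\ref{fig:alg}.
It does not use $g_i(u,v)$ directly, because a minimum cut may split both
$N(u)$ and $N(v)$ evenly.
But a small cut can split the lists of only a few vertices in this way, so it
is safe to consult the neighbors of $u$ and $v$ instead.

Each step takes polynomial time and working memory nearly linear in the size
of the sample and the lists.
Step~1 solves $k^2$ minimum cut problems.
Step~2 needs $\kappa_i$ only to within a factor of two, which an iterative
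Laplacian solver provides.

\section{Analysis}

\subsection{Correctness}

Call an edge $uv$ \emph{critical} if there is a set $S$ with
\begin{equation}\label{eq:critical}
c(S)\le2w,\qquad
|\Gamma(u)\cap S|\ge d(u)/3,\qquad
|\Gamma(v)\setminus S|\ge d(v)/3 .
\end{equation}
This property depends only on the graph.
The critical edges play the part of the disagreement region in active
learning.

\begin{lemma}\label{lem:critical}
With high probability, every critical edge is certain.
\end{lemma}

From this we deduce that both the true minimizer and the empirical minimizer
are crossed only by certain edges.
So neither of their values carries any sampling error.

\begin{theorem}\label{thm:correct}
The following holds with high probability.
If $\min\{\lambda(s,t),\wh\lambda\}\le w$, then $\wh\lambda=\lambda(s,t)$, and
the graphs $(V,E)$ and $H_m$ have exactly the same minimum $s$--$t$ cuts.
\end{theorem}

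For $w=n$ the hypothesis always holds.
For smaller $w$, the algorithm can check the hypothesis by looking at
$\wh\lambda$.
If it fails, the sample still approximates every cut to within a factor
$1\pm\veps$.

\subsection{Space Complexity Analysis}

The main task is to count the edges that are stored because $G_i$ is small.

\begin{lemma}\label{lem:forced}
With high probability, the number of indices $i$ with $G_i\le12w$ is
$O(nk\log^2n)$.
\end{lemma}

\begin{theorem}\label{thm:space}
With high probability, Algorithm 1 stores $O(n\sqrt w\log^3n)$ edges and list
entries, each of $O(\log n)$ bits.
\end{theorem}

By stopping the algorithm if it exceeds this bound, we may assume that the
bound always holds.

\subsection{Analysis for All Pairs}

The terminals need not be known during the pass.
Suppose that the algorithm also maintains the connected components formed by
all uncertain edges, stored or not, and the number $\nu(x)$ of uncertain edges
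at each vertex $x$.
This takes $O(n\log n)$ more bits.

\begin{theorem}\label{thm:allpairs}
With high probability, the following holds for all distinct $a,b\in V$.
From the stored information, one can decide in polynomial time whether
$\lambda(a,b)\le w$, and if so, find a minimum $a$--$b$ cut and its value.
\end{theorem}

Gusfield's algorithm~\cite{Gus90} builds a Gomory--Hu tree from $n-1$ minimum
cuts between pairs of vertices of the original graph.
Hence one random-order pass and $\wt O(n^{3/2})$ bits also give such a tree.

\section{Lower Bound}

\subsection{Hard Instances}

The hard graph is a chain of $r$ links, each of which encodes a $q\times q$
matrix of bits using $O(q)$ vertices.
Two \emph{missing} edges select one bit.
Until late in the stream, a missing edge looks like an edge that has yet to
arrive.

Let $X$ be a vector of bits indexed by $[r]\times[q]\times[q]$, and let
$M:=q(q+2)$.
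Take disjoint cliques $K_0,\dots,K_r$, where $K_g$ has vertices
$h^g_1,\dots,h^g_{5q}$.
Link $g\in[r]$ has further vertices $a^g_1,\dots,a^g_q$ and
$b^g_1,\dots,b^g_q$, and the following edges.
\begin{enumerate}
\item For all $i,j\in[q]$, it has the path $h^{g-1}_i,\,b^g_j,\,a^g_i,\,h^g_j$
if $X_{gij}=1$, and the single edge $h^{g-1}_ih^g_j$ if $X_{gij}=0$.
\item For all $i\in[q]$, it has the paths
$h^{g-1}_{q+1},\,a^g_i,\,h^g_{q+1}$ and $h^{g-1}_{q+2},\,b^g_i,\,h^g_{q+2}$.
\end{enumerate}
Join $s$ to each of $h^0_1,\dots,h^0_{q+2}$ by $q$ paths of length two with
new midpoints.
Join $t$ to $h^r_1,\dots,h^r_{q+2}$ in the same way.

The \emph{selectors} of an index $I=(g,i,j)$ are the edges $a^g_ih^g_{q+1}$
and $h^{g-1}_{q+2}b^g_j$.
Deleting them gives a simple graph $F(X,I)$.

\begin{lemma}\label{lem:gadget}
In $F(X,I)$ with $I=(g,i,j)$, we have $\lambda(s,t)=M-2+X_I$.
Moreover, for every minimum $s$--$t$ cut $S$, we have $X_I=0$ if and only if
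$a^g_i\in S$ and $b^g_j\notin S$.
\end{lemma}

\subsection{Results}

\begin{theorem}\label{thm:lower}
Let $n\ge100$ and $16\le w\le n$.
Suppose that a one-pass algorithm, on every simple $n$-vertex graph with
$\lambda(s,t)\le w$ presented in random order, outputs $\lambda(s,t)$ with
probability at least $2/3$.
Then it uses $\Omega(n\sqrt w)$ bits of memory.
The same is true if it only has to output a minimum $s$--$t$ cut.
\end{theorem}

Thus Algorithm 1 is optimal up to a factor $O(\log^4n)$ throughout this range.
The restriction to simple graphs is necessary.
If parallel edges are allowed, we can use one link with
$q=\lfloor(n-2)/2\rfloor$ and collapse its two cliques to $s$ and $t$.
The same proof then gives a lower bound of $\Omega(n^2)$.

\section{Conclusion}

For exact cuts in simple graphs, one pass in random order needs
$\wt\Theta(n^{3/2})$ bits, whether for one pair of terminals or for all pairs.
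This lies strictly between the costs of the global minimum cut in random order
and of either problem in adversarial order.
The algorithm comes from treating memory as a label budget and pricing each
edge by the cost of forcing a cut through it.

We have not determined the logarithmic factors, and our algorithm returns a
cut and its value but not a maximum flow.
The cost of approximation in random order also remains open.
For small $\eta\ge1/n$, Theorem~\ref{thm:lower} gives $\Omega(n/\sqrt\eta)$
bits for a $(1+\eta)$-approximate $s$--$t$ cut, while Algorithm 1 gives
$\wt O(\min\{n/\eta^2,n^{3/2}\})$.

{\small
\begin{thebibliography}{CGMV20}

\bibitem[AKT22]{AKT22}
A.~Abboud, R.~Krauthgamer, and O.~Trabelsi.
Friendly cut sparsifiers and faster Gomory--Hu trees.
In \emph{SODA}, 2022.

\bibitem[BHLZ10]{BHLZ10}
A.~Beygelzimer, D.~Hsu, J.~Langford, and T.~Zhang.
Agnostic active learning without constraints.
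In \emph{NIPS}, 2010.

\bibitem[CCM08]{CCM08}
A.~Chakrabarti, G.~Cormode, and A.~McGregor.
Robust lower bounds for communication and stream computation.
In \emph{STOC}, 2008.

\bibitem[CGMV20]{CGMV20}
A.~Chakrabarti, P.~Ghosh, A.~McGregor, and S.~Vorotnikova.
Vertex ordering problems in directed graph streams.
In \emph{SODA}, 2020.

\bibitem[CMP16]{CMP16}
M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling.
In \emph{APPROX/RANDOM}, 2016.

\bibitem[DGL$^+$25]{DGL+25}
M.~Ding, A.~Garces, J.~Li, H.~Lin, J.~Nelson, V.~Shah, and D.~P. Woodruff.
Space complexity of minimum cut problems in single-pass streams.
In \emph{ITCS}, 2025.

\bibitem[Gus90]{Gus90}
D.~Gusfield.
Very simple methods for all pairs network flow analysis.
\emph{SIAM Journal on Computing}, 19(1), 1990.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

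\bibitem[KK25]{KK25}
Y.~Kenneth-Mordoch and R.~Krauthgamer.
Faster all-pairs minimum cut: Bypassing exact max-flow.
arXiv preprint, 2025.

\bibitem[KS96]{KS96}
D.~R. Karger and C.~Stein.
A new approach to the minimum cut problem.
\emph{Journal of the ACM}, 43(4), 1996.

\bibitem[NI92]{NI92}
H.~Nagamochi and T.~Ibaraki.
A linear-time algorithm for finding a sparse $k$-connected spanning subgraph
of a $k$-connected graph.
\emph{Algorithmica}, 7, 1992.

\bibitem[PR75]{PR75}
J.-C. Picard and H.~D. Ratliff.
Minimum cuts and related problems.
\emph{Networks}, 5, 1975.

\bibitem[RSW18]{RSW18}
A.~Rubinstein, T.~Schramm, and S.~M. Weinberg.
Computing exact minimum cuts without knowing the graph.
In \emph{ITCS}, 2018.

\bibitem[SS11]{SS11}
D.~A. Spielman and N.~Srivastava.
Graph sparsification by effective resistances.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Tro11]{Tro11}
J.~A. Tropp.
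Freedman's inequality for matrix martingales.
\emph{Electronic Communications in Probability}, 16, 2011.

\bibitem[Zel11]{Zel11}
M.~Zelke.
Intractability of min- and max-cut in streaming graphs.
\emph{Information Processing Letters}, 111(3), 2011.

\end{thebibliography}
}

\appendix

\section{Proof of the Deviation Bound}

The argument follows~\cite{CMP16}.
We include it because our probabilities may exceed the ones used there, in a
way that depends on the sample.
We use the matrix Freedman inequality~\cite{Tro11} in the following form.
Let $Y_1,Y_2,\dots$ be a finite martingale difference sequence of symmetric
$n\times n$ matrices, and let $\E_j$ denote expectation given the past before
step $j$.
If $\|Y_j\|\le R$ and $\|\sum_j\E_j[Y_j^2]\|\le v$ almost surely, then
\[
\Pr\Bigl(\Bigl\|\sum_jY_j\Bigr\|\ge\veps\Bigr)
\le2n\exp\left(-\frac{\veps^2/2}{v+R\veps/3}\right).
\]

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
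Fix $i$, and let $L_i^{+/2}$ be the square root of the pseudoinverse of $L_i$.
For $j\le i$, let $\mathcal A_j$ be the event that the inequalities in
Eq.~\eqref{eq:deviation} hold at all indices smaller than $j$, and let
\[
z_j:=L_i^{+/2}b_j,
\qquad
Y_j:=\I[\mathcal A_j]\left(\frac{Q_j}{P_j}-1\right)z_jz_j^\top .
\]
The $Y_j$ are martingale differences, and $\sum_{j\le i}z_jz_j^\top$ is a
projection.

Since $b_j$ lies in the range of $L_i$, we have
$\min\{f^\top L_if:b_j^\top f=1\}=1/\|z_j\|^2$.
On $\mathcal A_j$ we have $\wh L_{j-1}\preceq2L_i$, and hence
$\kappa_j\le2/\|z_j\|^2$.
If $P_j=1$ or $\mathcal A_j$ fails, then $Y_j=0$.
Otherwise $P_j\ge k/\kappa_j\ge k\|z_j\|^2/2$.
In all cases,
\[
\|Y_j\|\le\frac2k
\qquad\text{and}\qquad
\E_j[Y_j^2]\preceq\frac2k\,z_jz_j^\top .
\]
With $R=v=2/k$ and $\veps\le1/2$, the inequality above gives
$\Pr(\|\sum_{j\le i}Y_j\|\ge\veps)\le2ne^{-\veps^2k/5}$.

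Suppose that $i$ is the first index at which Eq.~\eqref{eq:deviation} fails.
Then every $\mathcal A_j$ with $j\le i$ holds, so
$\sum_{j\le i}Y_j=L_i^{+/2}(\wh L_i-L_i)L_i^{+/2}$.
The kernel of $L_i$ is contained in that of $\wh L_i$, so this matrix has norm
greater than $\veps$.
A union bound over $i$ finishes the proof.
\end{proof}

\section{Remaining Proofs}

In the proofs about Algorithm 1, we work on the high probability event that
Eq.~\eqref{eq:deviation} holds.
Other failure probabilities are computed without conditioning on this event
and are combined with it by a union bound.

\subsection{Proof of Lemma~\ref{lem:lists}}

The full list $N(x)$ is a uniformly random $k$-subset of $\Gamma(x)$.
By Hoeffding's inequality for sampling without replacement~\cite{Hoe63}, each
pair fails with probability at most $2e^{-2\delta^2k}$.
This is at most $2n^{-5}$ when $C_0$ is large enough.
\qed

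\subsection{Proof of Lemma~\ref{lem:critical}}

For each critical edge $uv$, fix a set $S$ satisfying
Eq.~\eqref{eq:critical}.
If both endpoints have degree at least $k$, apply Lemma~\ref{lem:lists} to
$(u,S)$ and $(v,V\setminus S)$.
There are at most $n^2$ such pairs in total.

Let $e_i=uv$ be critical.
We may assume that neither endpoint is a terminal and that both lists are full
when $e_i$ arrives, since otherwise $G_i=0$.
As $1/3-\delta\ge1/4$,
\[
|N(u)\cap S|\ge k/4
\qquad\text{and}\qquad
|N(v)\setminus S|\ge k/4 .
\]
Call a vertex \emph{heavy} if more than $k/4$ of its edges cross $S$.
At most $2w$ edges cross $S$, so there are at most $16w/k\le k/8$ heavy
vertices.
Hence there are at least $k^2/64$ pairs $(x,y)$ of non-heavy vertices with
$x\in N(u)\cap S$ and $y\in N(v)\setminus S$.

Consider such a pair.
If one of its lists is not full, then $g_i(x,y)=0$.
Otherwise $|N(x)\setminus S|\le k/4$ and $|N(y)\cap S|\le k/4$.
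Also $\wh c_{i-1}(S)\le2c(S)\le4w$.
Using $S$ in Eq.~\eqref{eq:gap} gives
\[
g_i(x,y)\le4w+\frac{16w}{k}\cdot\frac k2=12w .
\]
Therefore $G_i\le12w$ and $P_i=1$.
\qed

\subsection{Proof of Theorem~\ref{thm:correct}}

Assume the conclusion of Lemma~\ref{lem:critical}.
Note that every edge at a terminal, or at a vertex of degree at most $k$, is
certain.
We prove two claims.

\medskip\noindent
\emph{Claim 1. If $S$ is a minimum $s$--$t$ cut of $(V,E)$ and $c(S)\le w$,
then $\wh c(S)=c(S)$.}

Every non-terminal has at least half of its neighbors on its own side, or else
moving it would improve the cut.
So every crossing edge is critical or touches a terminal, and is thus certain.

\medskip\noindent
\emph{Claim 2. If $S$ is a minimum $s$--$t$ cut of $H_m$ and $\wh c(S)\le w$,
then $\wh c(S)=c(S)$.}

By Eq.~\eqref{eq:deviation}, $c(S)\le2w$.
Let $u\in S$ be a non-terminal with $d(u)>k$.
Expanding the inequality $\wh c(S\setminus\{u\})\ge\wh c(S)$ gives
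\[
\I_u^\top\wh L\I_S\ \le\ \tfrac12\,\I_u^\top\wh L\I_u
\ \le\ \tfrac{1+\veps}2\,d(u).
\]
The number of edges of $E$ at $u$ that cross $S$ equals $\I_u^\top L\I_S$.
By Eq.~\eqref{eq:bilinear}, it is at most
\[
\frac{1+\veps}2\,d(u)+\veps\sqrt{2w\,d(u)}
\ \le\ 0.55\,d(u)+0.1\sqrt{2\sqrt w\,d(u)}
\ \le\ 0.65\,d(u),
\]
where the last step uses $d(u)>k\ge2\sqrt w$.
So $u$ has at least a third of its neighbors in $S$.
The same argument applies to non-terminals outside $S$, with $V\setminus S$ in
place of $S$.
Hence every crossing edge is critical, or touches a terminal, or touches a
vertex of degree at most $k$.
All of these edges are certain, which proves the claim.

\medskip
If $\lambda(s,t)\le w$, then Claim~1 gives $\wh\lambda\le\lambda(s,t)$.
If $\wh\lambda\le w$, then Claim~2 gives $\lambda(s,t)\le\wh\lambda$.
So if either value is at most $w$, then both are, and they are equal.
The two claims now show that a minimum cut of either graph is a minimum cut of
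the other.
\qed

\subsection{Proof of Lemma~\ref{lem:forced}}

At most $2n+nk$ edges touch a terminal or arrive when the list of an endpoint
is not full.
It remains to count the other edges with $G_i\le12w$.

Generate the order by giving the edges independent uniform arrival times in
$[0,1]$.
Let $J:=\lceil\log_2n\rceil$, and call each of $2^{-1},\dots,2^{-J}$ a
\emph{scale}.
For each scale $\tau$, we define a set of exposed edges that depends only on
the graph.

\paragraph{Exposed edges.}
Let $\phi:=2k/\tau$, and write $e(A,A')$ for the number of edges between
disjoint sets $A$ and $A'$.
Start with the single piece $V$.
While some piece $Z$ has a subset $A$ with
$e(A,Z\setminus A)<\phi\min\{|A|,|Z\setminus A|\}$, split $Z$ into $A$ and
$Z\setminus A$, and charge $\phi$ to each vertex on the smaller side.
A vertex is charged at most $\log_2n$ times.
So at the end, at most $D:=\phi n\log_2n$ edges join different pieces, and
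every piece $Z$ satisfies
\begin{equation}\label{eq:expansion}
e(A,Z\setminus A)\ge\phi\min\{|A|,|Z\setminus A|\}
\qquad\text{for all }A\subseteq Z .
\end{equation}

Call a vertex \emph{interior} if at most a $\delta$ fraction of its neighbors
lie outside its piece.
Call it \emph{central} if all but at most a $\delta$ fraction of its neighbors
are interior vertices of its piece.
The non-interior vertices have total degree at most $2D/\delta$.
Consequently, the non-central vertices have total degree at most
$(2D+2D/\delta)/\delta$.

An edge is \emph{exposed at scale $\tau$} unless its endpoints are central
vertices of the same piece.
There are $O(D)=O(nk\log n/\tau)$ exposed edges.

Call an edge \emph{bad} if it arrives by time $2^{-J}$, or if it arrives in
$(\tau,2\tau]$ for a scale $\tau$ at which it is exposed.
Different edges are bad independently, and the expected number of bad edges is
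at most
\[
m2^{-J}+\sum_\tau\tau\cdot O(nk\log n/\tau)=O(nk\log^2n).
\]
By Chernoff's bound, there are $O(nk\log^2n)$ bad edges with high probability.
We will show that all the edges still to be counted are bad.

\paragraph{The pieces expand in the prefix.}
Fix a scale $\tau$ and a piece $Z$ with at least two vertices.
The graph induced on $Z$ has a global minimum cut of value $\mu\ge\phi$.
For every positive integer $\alpha$, it has at most $n^{2\alpha}$ cuts of
value at most $\alpha\mu$~\cite{KS96}.
For a cut of value at least $j\mu$, the probability that less than a $\tau/2$
fraction of its edges arrive by time $\tau$ is at most
$e^{-j\mu\tau/8}\le e^{-jk/4}$.
So this happens for some cut of the piece with probability at most
\[
\sum_{j\ge1}n^{2(j+1)}e^{-jk/4}=O(n^{-5}).
\]
Take a union bound over all scales and pieces, and use
Eq.~\eqref{eq:expansion}.
With high probability, for every scale $\tau$, every piece $Z$ at that scale,
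and every $S\subseteq V$,
\begin{equation}\label{eq:prefix}
\text{at least }k\min\{|Z\cap S|,|Z\setminus S|\}
\text{ edges crossing $S$ arrive by time $\tau$.}
\end{equation}
In particular, every vertex of a piece with at least two vertices has a full
list by time $\tau$.

By Lemma~\ref{lem:lists}, we may also assume the following for every such
piece $Z$ at every scale.
If $x\in Z$ is interior, then $|N(x)\setminus Z|\le2\delta k$.
If $u\in Z$ is central, then all but at most $2\delta k$ entries of $N(u)$ are
interior vertices of $Z$.

\paragraph{Unexposed edges have large $G_i$.}
Let $e_i=uv$ touch no terminal, arrive in $(\tau,2\tau]$, and be unexposed at
scale $\tau$.
Let $Z$ be the piece containing $u$ and $v$.
We claim that $g_i(x,y)>12w$ for all interior $x,y\in Z$.

Both lists are full, so consider any $S$ in Eq.~\eqref{eq:gap}.
If $\wh c_{i-1}(S)>12w$, then the objective exceeds $12w$.
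Otherwise, by Eq.~\eqref{eq:deviation}, at most $24w$ of the edges before
$e_i$ cross $S$.
Then Eq.~\eqref{eq:prefix} gives
\[
\min\{|Z\cap S|,|Z\setminus S|\}\le24w/k\le k/8 .
\]
If $|Z\cap S|\le k/8$, then $|N(x)\setminus S|\ge k-2\delta k-k/8>3k/4$.
If $|Z\setminus S|\le k/8$, then likewise $|N(y)\cap S|>3k/4$.
In both cases the penalty term alone exceeds $12w$, proving the claim.

Since $u$ and $v$ are central, at most $4\delta k^2<k^2/64$ pairs in
$N(u)\times N(v)$ are not covered by the claim.
Hence $G_i>12w$.
\qed

\subsection{Proof of Theorem~\ref{thm:space}}

Let $R_i$ be the effective resistance between the endpoints of $e_i$ in the
unweighted graph with edges $e_1,\dots,e_{i-1}$, with $R_i=\infty$ if they are
disconnected there.
Consider the product, over the components of the current prefix, of their
numbers of spanning trees.
It starts at $1$ and never exceeds $n^n$.
It is unchanged when $e_i$ joins two components, which happens fewer than $n$
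times.
Otherwise it is multiplied by $1+R_i$, by the matrix-tree theorem.
Since $\min\{1,R\}\le\log_2(1+R)$,
\[
\sum_i\min\{1,R_i\}\le n+n\log_2n .
\]

Eq.~\eqref{eq:deviation} gives $\kappa_i\ge1/(2R_i)$.
So $P_i\le8k\min\{1,R_i\}$ whenever $G_i>12w$.
Together with Lemma~\ref{lem:forced}, this shows that
$\sum_iP_i=O(nk\log^2n)$ with high probability.

The process $\exp(\sum_{j\le i}(Q_j-2P_j))$ is a supermartingale, because
$1+(e-1)P\le e^{2P}$.
By Markov's inequality, $\sum_iQ_i\le2\sum_iP_i+2\ln n$ with high probability.
The lists have at most $nk$ entries.
Finally, $\kappa_i$ is at most the weighted degree of an endpoint of $e_i$,
which is at most $2n$.
So every stored weight is an integer of $O(\log n)$ bits.
\qed

\subsection{Proof of Theorem~\ref{thm:allpairs}}

Assume the conclusion of Lemma~\ref{lem:critical}, and fix $a$ and $b$.
In this proof, a component means a connected component of the graph on $V$
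formed by the uncertain edges.

Build a multigraph whose nodes are $a$, $b$, and one node $[Z]$ for each
component $Z$.
The node $[Z]$ stands for the possibly empty set $Z\setminus\{a,b\}$.
Insert all certain edges between the corresponding nodes.
Then, for each $x\in\{a,b\}$, insert $\nu(x)$ edges between $x$ and the node
of its component.
All of this can be done from the stored information.

Apart from loops, this is the graph $(V,E)$ with each set $Z\setminus\{a,b\}$
merged into a node, with one exception.
If $ab$ is an uncertain edge, then it has been replaced by a path $a,[Z],b$.
Both the edge and the path cross every $a$--$b$ cut exactly once.
So every $a$--$b$ cut of the multigraph gives an $a$--$b$ cut of $(V,E)$ with
the same value.

It remains to show that if $\lambda(a,b)\le w$, then a minimum $a$--$b$ cut
$S$ of $(V,E)$ arises in this way.
Label each vertex with a side of $S$ that contains at least half of its
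neighbors.
By minimality, every vertex other than $a$ and $b$ can be labeled with its own
side, and we make that choice.
An edge whose endpoints have different labels is critical, and hence certain.
So the label is constant on each component $Z$, and $Z\setminus\{a,b\}$ lies
on one side of $S$.
One minimum cut computation in the multigraph therefore answers the query.
\qed

\subsection{Proof of Lemma~\ref{lem:gadget}}

Each clique vertex has at most $2q$ edges leaving its clique.
Suppose that a cut splits a clique, and let $A$ be the smaller part.
Moving $A$ to the other side removes at least $5q|A|/2$ crossing edges and
creates at most $2q|A|$.
So no minimum cut splits a clique.

Let $S$ be an $s$--$t$ cut that splits no clique.
In the sequence $\{s\},K_0,\dots,K_r,\{t\}$, some member lies inside $S$ while
the next lies outside.
Every consecutive pair other than $(K_{g-1},K_g)$ is joined by $M$
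edge-disjoint paths.
So $c(S)\ge M$ unless $K_{g-1}\subseteq S$ and $K_g\cap S=\emptyset$.

In that remaining case, let $\alpha_{i'}:=\I[a^g_{i'}\in S]$ and
$\beta_{j'}:=\I[b^g_{j'}\notin S]$.
The path encoding $X_{gi'j'}=1$ crosses $S$ three times if
$\alpha_{i'}=\beta_{j'}=1$, and once otherwise.
Before the deletions, each other path or edge listed in the definition of the
link crosses once.
Deleting the selectors removes $\alpha_i+\beta_j$ crossing edges.
So link $g$ contributes
\[
M+2\sum_{i',j'}X_{gi'j'}\,\alpha_{i'}\beta_{j'}-\alpha_i-\beta_j .
\]
Every choice of $\alpha$ and $\beta$ is realized by a cut with no other
crossing edges.
If $X_I=0$, then the minimum is $M-2$, and it requires $\alpha_i=\beta_j=1$.
If $X_I=1$, then the minimum is $M-1$, while $\alpha_i=\beta_j=1$ gives at
least $M$.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $q:=\lfloor\sqrt w/4\rfloor$ and $r:=\lfloor n/(38q)\rfloor$.
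Both are at least $1$.
The graph $F(X,I)$ has
\[
2+2M+5q(r+1)+2qr\ \le\ 13q^2+7qr\ \le\ n
\]
vertices, and we pad it with isolated ones.
It satisfies $\lambda(s,t)<M\le3q^2\le w$.
The vector $X$ has $T:=rq^2=\Omega(n\sqrt w)$ bits.
By Lemma~\ref{lem:gadget}, a correct output of either kind determines $X_I$,
given $I$.
Suppose that the algorithm uses $B$ bits of memory, not counting its coins.

\paragraph{The input distribution.}
A \emph{slot} is a pair of vertices that is an edge of the construction for
some $X$, before the deletions.
Each bit of $X$ controls four slots of its own.
Let $\gamma:=1/24$.
Let $\Pr_0$ be the law of a marking $\sigma$ in which each slot is
independently \emph{late} with probability $\gamma$, and \emph{early}
otherwise.
Write $\E_0$ for the corresponding expectation.

Draw $X$ and $I$ uniformly and independently.
Draw $\sigma$ from $\Pr_0$ conditioned on both selectors of $I$ being late.
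Let $\omega$ consist of the algorithm's coins and an independent uniformly
random ordering of all slots.
Present the early edges of $F(X,I)$ in this ordering, followed by its late
edges in this ordering.

The selectors of $I$ are not edges of $F(X,I)$, so the marks on the actual
edges are independent and identically distributed.
The stream is therefore in uniformly random order, and $X_I$ is recovered with
probability at least $2/3$.
Since the deleted slots are late, the memory state after the early edges is a
function of $(X,\sigma,\omega)$ alone.

\paragraph{Indices hidden by the prefix.}
Let $U=U(\sigma)$ be the set of indices whose two selectors are late and whose
four controlled slots are early.
Then $\Pr(I\notin U)\le4\gamma$ and $\E_0|U|\le T\gamma^2$.
Moreover, each outcome $(\sigma,I)$ with $I\in U(\sigma)$ has probability
$\Pr_0(\sigma)/(T\gamma^2)$.

Fix $\sigma$, $\omega$, and the bits of $X$ outside $U$.
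The bits inside $U$ are still uniform and independent, and they do not affect
the late edges.
So for $I\in U$, the final guess of $X_I$ is a function of $I$ and the memory
state after the early edges.
Let $p_I$ be the probability that this guess is right.

Because the bits are independent, their mutual informations with the state sum
to at most $B$.
By Fano's inequality, with $h$ the binary entropy function,
\[
B\ \ge\ \sum_{I\in U}\bigl(1-h(p_I)\bigr)
\ \ge\ \sum_{I\in U}\bigl(p_I-\tfrac12\bigr)^2 .
\]
By the Cauchy--Schwarz inequality, $\sum_{I\in U}(p_I-\frac12)\le\sqrt{B|U|}$.
Averaging over everything that was fixed, and using Jensen's inequality,
\[
\frac23
\ \le\ \frac12+\frac12\Pr(I\notin U)+\frac{\E_0\sqrt{B|U|}}{T\gamma^2}
\ \le\ \frac12+2\gamma+\frac1\gamma\sqrt{\frac BT}\, .
\]
With $\gamma=1/24$, this gives $B\ge T/288^2=\Omega(n\sqrt w)$.
\qed

\end{document}
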